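# Two Sweeps Determine the Shape of a Monotone Continuous-Time Wiener Nonlinearity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask when one finite record determines the nonlinear characteristic of a continuous-time Wiener system without error. The input is white Gaussian noise, the linear part is stable and finite-dimensional, and the inner disturbance is filtered Gaussian noise. The characteristic is strictly increasing and Lipschitz. The output is observed continuously, with no measurement noise. We compute the inverse characteristic exactly, up to an affine map, on every interval of levels that the output has swept twice. Neither the input nor the dynamics need be known. One sweep suffices if the inner signal is nondifferentiable, or if the linear part has relative degree two and the input is recorded. In all other cases the second sweep is necessary: for a suitable random bi-Lipschitz characteristic, every algorithm fails almost surely without it. The probability of failure decays exponentially with the record length, and its optimal exponent is a persistence exponent of the inner signal.**

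*Keywords*— **System identification, Wiener system, nonparametric identification, level crossings, quadratic variation.**

## I. Introduction

Greblicki [1] estimates the Lipschitz, invertible characteristic of a continuous-time Wiener system by kernel regression. Under additional smoothness, the error after time $T$ is of order $T^{-1/3}$; see also [2]. Later approaches to Wiener systems include Gaussianization of the output [3], algorithms based on monotonicity [4], [5], and parametric recursions for continuous-time models [6]. Their guarantees concern long records. Exact recovery from one experiment is known for analytic systems built from a finite dictionary [7].

A continuous record also has a fine structure. For a smooth characteristic, small fluctuations of the output reveal the local slope. This idea underlies [8], [9], and quadratic variations likewise recover a smooth deformation of the domain of a Gaussian field [10]. If the inner signal is locally Brownian, Lévy's count of excursions [11] works without smoothness. The assumptions of [1] lead to a harder case. The impulse response vanishes at zero, so the response to the input is differentiable, while the characteristic is only Lipschitz. The fluctuations of the output may then come from either subsystem.

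We determine exactly when the two can be separated. The main observation is that the map pairing two passages through the same levels does not depend on the characteristic, and that its roughness reveals the speed of the inner signal. Passages have been compared before to find the phase under a sinusoidal input [12]. To our knowledge, the pairing formula, the one-sweep result for Lipschitz characteristics, and the converse are new. The converse uses random dyadic distribution functions of the kind studied by Kraft [13]. It is related in spirit to the masking of one Gaussian process by a rougher one [14].

## II. Identification Problem

Let $B_1,B_2$ be independent standard Brownian motions on the real line, and let $\mathcal F_t$ be generated by their increments up to time $t$. The input is $U=\dot B_1$. The system is

$$dX_i=A_iX_i\,dt+b_i\,dB_i,\quad i=1,2,$$
$$W=c_1^TX_1,\quad Z=c_2^TX_2,\quad V=W+Z,\quad Y=m(V).\tag{1}$$

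The matrices $A_i$ are asymptotically stable and the states are stationary. The impulse responses of the linear part and of the noise filter are $k(t)=c_1^Te^{A_1t}b_1$ and $l(t)=c_2^Te^{A_2t}b_2$. We assume $l\not\equiv0$. In [1] the disturbance $Z$ is white. White noise has no pointwise values to which $m$ could be applied, so we pass it through a filter, of arbitrary bandwidth.

The characteristic $m$ is Lipschitz and strictly increasing, and $g=m^{-1}$. All coefficients and dimensions are unknown. The *full record* consists of $Y$ and the increments of $B_1$ on $[0,T]$. The *blind record* consists of $Y$ alone.

Let $r$ be the relative degree of $k$, i.e., the least integer with $k^{(r-1)}(0)\ne0$, with $r=\infty$ if $k\equiv0$. Let $q$ be that of $l$. The condition $k(0)=0$ of [1] means $r\ge2$. Put

$$d=\min(r,q),\qquad \sigma^2=k^{(d-1)}(0)^2+l^{(d-1)}(0)^2 .$$

Then $V\in C^{d-1}$ and

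$$V^{(d-1)}(t)=V^{(d-1)}(0)+\sigma\beta(t)+\int_0^tF(u)\,du,\tag{2}$$

where $\beta$ is a standard $\mathcal F_t$-Brownian motion and $F$ is linear in the state.

A gain can be moved from one subsystem to the other without changing the record. We therefore identify the normalized increments

$$G(y_1,y_2)=\frac{g(y_2)-g(y_1)}{\sigma},\qquad y_1,y_2\in m(\mathbb R).$$

On any interval, they determine $g$ up to an affine map.

We say that $[y_1,y_2]$, $y_1<y_2$, is *swept $n$ times* if the levels that $Y$ attains at least $n$ times on $[0,T]$ are dense in it. Being swept once means lying in the range of the record. We shall prove that the number $n^*$ of sweeps needed for exact identification is as follows.

| $n^*$ | $d=1$ | $r=2,\ q\ge2$ | $r\ge3,\ q\ge2$ |
|---|---|---|---|
| full record | 1 | 1 | 2 |
| blind record | 1 | 2 | 2 |

## III. Identification Algorithms

Suppose first that $d\ge2$. Two disjoint compact intervals $I=[a,b]$ and $J$ form a *pair of branches* if:

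- $a,b$ are rational and $J$ lies to the right of $I$;
- each lies in an open subinterval of $(0,T)$ on which $Y$ is strictly monotone;
- $Y(I)=Y(J)$.

There are countably many such pairs. The *pairing* $s:I\to J$ is defined by $Y(s(t))=Y(t)$, so it is computed from the output. For a function $f$ on $I$, let $[f](t)$ be the limit of the sums of its squared increments up to $t$, along the partitions of $I$ into $2^n$ equal parts.

*Lemma 1:* Let $d\ge2$, and let $m$ be continuous and strictly increasing. Almost surely, for every pair of branches, $s\in C^{d-1}\setminus C^d$ and

$$\frac{d}{dt}[s^{(d-1)}](t)=\sigma^2\,\frac{1+|s'(t)|^{2d-1}}{V'(s(t))^2}.\tag{3}$$

*Proof:* Since $m$ is one-to-one, $V(s(t))=V(t)$. By Lemma 3 in the Appendix, $V'$ has no zero on $I\cup J$. Hence $s\in C^{d-1}$.

For $d=2$, we have $s'=V'(t)/V'(s)$. For $d\ge3$, differentiating $d-1$ times gives

$$s^{(d-1)}=\frac{V^{(d-1)}(t)-(s')^{d-1}V^{(d-1)}(s)-R(t)}{V'(s)},$$

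where $R$, $s'$ and $V'(s)$ are $C^1$ functions of $t$. In both cases, (2) shows that the increment over a cell of the partition is

$$\Delta s^{(d-1)}=\frac{\sigma}{V'(s)}\left\{\Delta\beta-(s')^{d-1}\Delta(\beta\circ s)\right\}+O\left(2^{-n}+|\Delta\beta|^2+|\Delta(\beta\circ s)|^2\right).$$

The sum of the squared remainders tends to zero. By Lemma 4, $\beta$ and $\beta\circ s$ have quadratic variations $dt$ and $|s'|\,dt$, and zero covariation. The weights are continuous, so (3) follows. A $C^1$ function has zero quadratic variation, and so $s\notin C^d$. ∎

Thus the smoothness of $s$ reveals $d$. Since $V'(t)=V'(s)s'$, formula (3) gives

$$|G(Y(a),Y(t))|=\int_a^t|s'|\left(\frac{1+|s'|^{2d-1}}{[s^{(d-1)}]'}\right)^{1/2}du,\qquad t\in I.\tag{4}$$

The right-hand side depends only on the output. Each pair of branches yields in this way a measure on $Y(I)$. The *pairing algorithm* joins these measures and returns the total mass assigned to $[y_1,y_2]$.

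For $d=1$ we use Lévy's count. Let $Y(0)\le y_1<y_2<\max Y$. Let $N_\varepsilon$ be the number of maximal time intervals, longer than $\varepsilon$, on which the running maximum of $Y$ is constant with a value in $(y_1,y_2)$. The *counting algorithm* returns

$$\lim_{\varepsilon\to0}\sqrt{\pi\varepsilon/2}\;N_\varepsilon.\tag{5}$$

Levels below $Y(0)$ are treated with the running minimum, and the two contributions are added. The extreme levels are reached by continuity.

The last algorithm is a local form of the correlation method of [1]. Define

$$C_h(a,b)=\frac1{h^2}\int_a^b\{Y(t+h)-2Y(t)+Y(t-h)\}\{B_1(t+h)-B_1(t)\}\,dt.$$

*Lemma 2:* Let $d\ge2$ and let $m$ be Lipschitz. Almost surely, for all rational $0<a<b<T$,

$$\lim_{n\to\infty}C_{2^{-n}}(a,b)=\int_a^b\psi(t)\,dt,\qquad \psi(t)=\tfrac12k'(0)\,m'(V(t)).\tag{6}$$

*Proof:* Making $m$ constant on each side of $[-K,K]$ does not change the record when $\max|V|\le K$. We may therefore assume $m'\in L^2\cap L^\infty$.

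Let $H_h(t)$ be the integrand of $C_h$, including the factor $h^{-2}$. Given $\mathcal F_t$, the pair $(V(t+h),B_1(t+h)-B_1(t))$ is Gaussian with covariance $\int_0^hk$. Gaussian integration by parts gives

$$E\{H_h(t)\mid\mathcal F_t\}=\kappa_hE\{m'(V(t+h))\mid\mathcal F_t\},\qquad \kappa_h=h^{-2}\int_0^hk\to\tfrac12k'(0).$$

So $D_h(t)=H_h(t)-\kappa_hm'(V(t+h))$ is $\mathcal F_{t+h}$-measurable and has zero mean given $\mathcal F_t$. Its values at times at least $h$ apart are orthogonal, whence

$$E\left(\int_a^bD_h\right)^2\le2h(b-a)\,ED_h(0)^2.$$

Write $S_h=m(V+hV')-2m(V)+m(V-hV')$, evaluated at time $0$. It is $\mathcal F_0$-measurable and differs from the second difference of $Y$ by $O(h^{3/2})$ in $L^4$. Thus $ED_h(0)^2=O(h^{-3}ES_h^2+1)$, and

$$E\left(\int_a^bD_h\right)^2=O(h^{-2}ES_h^2+h).\tag{7}$$

The variables $V(0)$ and $V'(0)$ are independent, and $V(0)$ has a bounded density. By Plancherel's formula,

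$$\sum_n4^nES_{2^{-n}}^2\le C\,E\int\frac{|\widehat{m'}(\omega)|^2}{\omega^2}\sum_n4^n\sin^4\!\left(2^{-n-1}\omega V'(0)\right)d\omega<\infty,$$

because $\sum_n4^n\sin^4(2^{-n}x)\le Cx^2$. Hence (7) is summable over $h=2^{-n}$, and $\int_a^bD_h\to0$ almost surely along this sequence. Finally, $\int_a^bm'(V(t+h))\,dt\to\int_a^bm'(V(t))\,dt$, since $m'$ is bounded. ∎

The *correlation algorithm* computes $\psi$ from (6) and finds a continuous function $w$ on $[0,T]$ such that $Y'=|\psi|w$ almost everywhere. It then picks $t_1,t_2$ with $Y(t_i)=y_i$ and returns

$$\left(\frac{T}{[w](T)}\right)^{1/2}\int_{t_1}^{t_2}w(t)\,dt.\tag{8}$$

## IV. Exactness of the Algorithms

### A. Identification from the Output

*Theorem 1:* Let $m$ in (1) be continuous and strictly increasing. Almost surely, the following holds for all $y_1<y_2$.

(i) If $d\ge2$ and $[y_1,y_2]$ is swept twice, the pairing algorithm returns $G(y_1,y_2)$.

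(ii) If $d=1$ and $[y_1,y_2]$ is swept once, the counting algorithm returns $G(y_1,y_2)$.

*Proof:* (i) By (4), each pair of branches yields the restriction of $dg/\sigma$ to $Y(I)$. It remains to show that these intervals cover $[y_1,y_2]$ up to a $dg$-null set.

By Sard's theorem, $\mathcal C=V(\{V'=0\}\cup\{0,T\})$ is a compact set of Lebesgue measure zero. Outside $\mathcal C$, the number of solutions of $V(t)=v$ is finite and locally constant in $v$. As the interval is swept twice, this number is at least two for every $v\in(g(y_1),g(y_2))\setminus\mathcal C$. Two such solutions lie in a pair of branches, which therefore covers $m(v)$.

(ii) By (2) and Girsanov's theorem [15, Ch. 7], the law of $(V-V(0))/\sigma$ on $[0,T]$ is absolutely continuous with respect to Wiener measure. The intervals counted in (5) are the same for $Y$ and $V$. For standard Brownian motion, those longer than $\varepsilon$ form a Poisson process in the level variable, with intensity $\sqrt{2/(\pi\varepsilon)}$ [11]. The strong law for the Poisson process gives the claim for rational Brownian levels. Monotonicity extends it to all levels. ∎

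The output tells us which case applies: almost surely, $Y$ is monotone on some interval if and only if $d\ge2$.

### B. Identification from Input and Output

*Theorem 2:* Let $r=2$, $q\ge2$, and let $m$ be Lipschitz and strictly increasing. Almost surely, the correlation algorithm returns $G(y_1,y_2)$ for every interval swept once.

*Proof:* Each $V(t)$ has a density. By Fubini's theorem, almost surely $Y'=m'(V)V'$ for almost every $t$. Since $k'(0)\ne0$, Lemma 2 shows that $w=2V'/|k'(0)|$ solves $Y'=|\psi|w$.

This is the only continuous solution. Otherwise $\psi$ would vanish almost everywhere on some interval. The Lipschitz function $Y$, and hence $V$, would be constant there, contrary to Lemma 3.

By (2), $[w](T)=4\sigma^2T/k'(0)^2$. So (8) equals $(V(t_2)-V(t_1))/\sigma$. ∎

If $r\ge3$ and $q\ge2$, then $\psi\equiv0$. Thus the choice among the three algorithms can be made from the record, and $n^*$ sweeps always suffice.

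### C. Necessity of the Sweeps

*Theorem 3:* Fix $y_1<y_2$. There is a probability distribution $\pi$ on increasing bi-Lipschitz characteristics with the following property. Take any linear system and noise filter as in Section II, any $T$, and any Borel function $\Phi$ of the full or blind record, possibly depending on $k$ and $l$. Then, for $\pi$-almost every $m$,

$$P\{\Phi=G(y_1,y_2),\ [y_1,y_2]\text{ is not swept }n^*\text{ times}\}=0.$$

*Proof:* Rescale the output so that $[y_1,y_2]=[0,1]$. Since $\Phi$ may depend on $\sigma$, we may take $g(1)-g(0)$ as the target.

*1) The distribution.* Put $a_j=(j+1)^{-2}$. Let $Q_i$ be the law of the random increasing homeomorphism $\gamma$ of $[0,1]$ for which the variables

$$\log\frac{|\gamma(\text{left half of }\Delta)|}{|\gamma(\text{right half of }\Delta)|}$$

are independent over dyadic intervals $\Delta$, with law $N(0,a_{i+j}^2)$ when $|\Delta|=2^{-j}$. The largest absolute value in generation $j$ is almost surely $O(j^{-3/2})$. This is summable, so $\gamma$ is bi-Lipschitz.

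Under $\pi$, let $g(0)$, $g(1)-g(0)$, and the normalized restriction of $g$ to $[0,1]$ be independent, with laws $N(0,1)$, exponential, and $Q_0$. Let $g$ have slope one outside $[0,1]$. We draw $g$ independently of $B_1,B_2$ and show that the event in the theorem has joint probability zero.

*2) Localization.* If $[0,1]$ is not swept $n^*$ times, one of the following holds, almost surely, for some dyadic $\Delta=[e,e']$.

(a) The record lies entirely on one side of $\Delta$.

(b) $n^*=2$, and $Y^{-1}(\Delta)=[t_0,t_1]\subset(0,T)$, with $Y$ mapping this interval onto $\Delta$ and $V'\ne0$ on it.

Indeed, if (a) fails for every $\Delta$, then $n^*=2$ and some open interval consists of levels attained exactly once. Its preimage is an interval on which $Y$ is monotone, and Lemma 3 applies.

There are countably many $\Delta$, so fix one, of length $2^{-i}$. Put $v=g(e)$ and $v'=g(e')$. Condition on the functions $g-v$ to the left of $e$ and $g-v'$ to the right of $e'$. Then $(v,v')$ has a density $f$. The normalized restriction $\gamma$ of $g$ to $\Delta$ is independent of $(v,v')$ and has law $Q_i$. The target is $v'-v$ plus a known constant, which we absorb into $\Phi$.

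In case (a), suppose that the record lies below $\Delta$. The event and the record are then determined by $(B_1,V,v)$, given which $v'$ has a density. So $\Phi=v'-v$ has probability zero. The other side is symmetric.

*3) Reduction of case (b).* We may assume that the record is full, with $r\ge3$ and $q\ge2$. Indeed, by spectral factorization, $V$ has the law of the output of a single stable rational filter of relative degree $d$. A blind record is therefore covered by the case $k\equiv0$, $q=d$.

We treat an increasing passage. A decreasing one is handled by reading $[t_0,t_1]$ backwards. The record is determined by $B_1$, $t_0$, $t_1$, the paths

$$V^-=(V-V(t_0))|_{[0,t_0]},\qquad V^+=(V-V(t_1))|_{[t_1,T]},$$

and the homeomorphism $\zeta$ of $[0,1]$ defined by

$$V\big(t_0+(t_1-t_0)\zeta\big)=V(t_0)+\{V(t_1)-V(t_0)\}\gamma.$$

For each path $V$, change variables from $(v,v')$ to $(t_0,t_1)$. This replaces $f\,dv\,dv'$ by $f(V(t_0),V(t_1))V'(t_0)V'(t_1)\,dt_0\,dt_1$. By Fubini's theorem, it suffices to prove that, for *fixed* $0<t_0<t_1<T$ and any Borel $\Phi$,

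$$P\{V'>0\text{ on }[t_0,t_1],\ \Phi(B_1,V^-,V^+,\zeta)=V(t_1)-V(t_0)\}=0.\tag{9}$$

*4) Proof of (9).* Let $\mathcal G$ be generated by $B_1$ and $\{X_2(t):t\notin(t_0,t_1)\}$. Given $\mathcal G$, the process $V'$ on $[t_0,t_1]$ is Gaussian, with mean

$$W'(t)+E\{Z'(t)\mid X_2(t_0),X_2(t_1)\}.$$

The first term is $C^1$ because $r\ge3$. The second is a combination of matrix exponentials in $t$. Since $q\ge2$, the process $Z'$ is $l'(0)B_2$ plus the integral of a stationary Gaussian process. Gaussian conditioning does not increase variances, so $\operatorname{var}(\int\varphi\,dV'\mid\mathcal G)\le C\int\varphi^2$ for step functions $\varphi$.

Lemma 5 therefore applies conditionally on $\mathcal G$. On the event that $V'>0$ on $[t_0,t_1]$, the joint law of $(B_1,V^-,V^+,V(t_1)-V(t_0))$ and $\zeta$ is absolutely continuous with respect to the product of the law of the former and $Q_i$.

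Fix a value $z$ of $\zeta$. Choose a smooth $\phi$ equal to $0$ on $[0,t_0]$ and to $1$ on $[t_1,T]$. Adding $x\phi$ to $V$ leaves $V^\pm$ unchanged and adds $x$ to

$$V(t_1)-V(t_0)-\Phi(B_1,V^-,V^+,z).$$

By Lemma 3, this variable has no atom at zero. The equality in (9) thus has product measure zero, and (9) follows. ∎

The distinction between one and two sweeps is not vacuous. For $d\ge2$, the proof of Lemma 3 shows that $V$ is, with positive probability, arbitrarily $C^1$-close to any smooth function vanishing near $0$. Such a function can cover $[g(y_1),g(y_2)]$ while crossing some subinterval only once.

## V. Convergence Rate

By Theorems 1–3, our algorithms are exact when the interval is swept $n^*$ times, and for $\pi$-almost every $m$ any given algorithm fails when it is not. It remains to estimate the probability of the latter event. Put

$$u=\max\{g(y_2),-g(y_1)\},\qquad p_T=P\Big\{\max_{[0,T]}V<u\Big\},\qquad \theta=\liminf_{T\to\infty}\frac{-\log p_T}{T}.$$

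Thus $\theta$ is the persistence exponent of $V$ at level $u$; see [16].

*Theorem 4:* In system (1), $\theta>0$. For both $n=1$ and $n=2$,

$$\limsup_{T\to\infty}\frac1T\log P\{[y_1,y_2]\text{ is not swept }n\text{ times}\}=-\theta.$$

*Proof:* The state $(X_1,X_2)$ is a stationary Gaussian Markov process. The largest canonical correlation $\rho_L$ between its values at lag $L$ tends to zero exponentially. We use the inequalities of Gebelein and Nelson [17]. If $\mathcal E$ and $\mathcal E'$ depend on the state before $t$ and after $t+L$, respectively, then

$$P(\mathcal E\cap\mathcal E')\le\{P(\mathcal E)P(\mathcal E')\}^{1/(1+\rho_L)}.\tag{10}$$

Also, the transition operator at lag $L$ has $L^2$ norm at most $\rho_L$ on functions of zero mean.

Multiply this operator on both sides by the indicator of $\{V<u\}$. The product has norm at most $P\{V(0)<u\}+\rho_L$, which is less than one for large $L$. Hence $p_T$ decays exponentially and $\theta>0$.

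By the symmetry of $V$, the interval is not swept once with probability at least $p_T$. This gives the lower bound.

If the interval is not swept twice, some level in $(-u,u)$ is attained by $V$ at most once. Then, for some $t\in[0,T]$, either $V<u$ on $[0,t]$ and $V>-u$ on $(t,T]$, or the same holds for $-V$. Take $L>1$, and set $p_x=1$ for $x<0$. Rounding $t$ down and using (10), we bound the probability by

$$2\sum_{0\le j\le T}(p_j\,p_{T-j-L})^{1/(1+\rho_L)}.$$

For any $0<\theta'<\theta$ we have $p_x\le Ce^{-\theta'x}$. The sum is therefore $O(Te^{-\theta'T/(1+\rho_L)})$. Let $L\to\infty$ and $\theta'\to\theta$. ∎

To estimate $g/\sigma$ itself, one additive constant is still needed. Let $\hat y$ be a median of $Y$ over $[0,T]$. Let $\hat G(\hat y,y)$ be the signed increment returned by the algorithms of Theorem 1.

*Corollary 1:* Let $\mathcal Y\subset m(\mathbb R)$ be a compact interval. With probability tending to one, the error $\hat G(\hat y,y)-g(y)/\sigma$ has the same value for all $y\in\mathcal Y$. This value is $O(T^{-1/2})$ in probability. If $\int_0^\infty l\ne0$, no estimate of $g(y)/\sigma$ has a faster rate uniformly over the characteristics $m(\cdot+x)$, $|x|\le1$.

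*Proof:* Enlarge $\mathcal Y$ to contain a neighborhood of $m(0)$. When $\mathcal Y$ is swept twice and contains $\hat y$, the error is $-g(\hat y)/\sigma$. Here $g(\hat y)$ is a median of $V$ over $[0,T]$. Since $\rho_L$ is integrable, the fraction of time with $V\le x$ has variance $O(1/T)$, uniformly in $x$. Its mean differs from $1/2$ by at least a constant times $|x|$ for small $x$. Chebyshev's inequality gives the rate.

Replacing $m$ by $m(\cdot+x)$ amounts to adding $x$ to $Z$ on $[0,T]$. To produce this shift, add to $\dot B_2$ the constant $x/\int l$ on $[0,T]$. Precede it by a control on $[-1,0]$ that moves the filter by the corresponding equilibrium state, which is reachable. The total energy is $O(x^2(T+1))$, and so is the Kullback–Leibler divergence between the records. Le Cam's two-point bound with $x$ of order $T^{-1/2}$ completes the proof. ∎

## VI. Final Remarks

The need for a second sweep comes from the weak prior information. If $m\in C^d$ and $m'>0$, then $Y^{(d-1)}$ has quadratic variation density $\sigma^2m'(V)^2$, and one sweep suffices even without the input. We have not located the transition between this class and the Lipschitz class. The pairing algorithm itself needs no smoothness of $m$.

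Exactness relies on continuous observation and on the absence of noise after the nonlinearity. We make no claim about rates for sampled or noisy outputs. Once $V/\sigma$ has been reconstructed up to a constant, estimating $k/\sigma$ is a linear identification problem.

## Appendix

### A. The Wiener System

*Lemma 3:* Let $\phi\in C^\infty[0,T]$ vanish near $0$. Let $\Xi$ be a real Borel functional of $(B_1,V)$ on $[0,T]$ such that $\Xi(B_1,V+x\phi)=\Xi(B_1,V)+x$ for all $x$. Then $\Xi$ has no atoms. In particular, if $d\ge2$, then almost surely $V'$ has no zero in any open interval on which $V$ is monotone.

*Proof:* The Volterra equation $l^{(q-1)}(0)\chi+l^{(q)}*\chi=\phi^{(q)}$ has a continuous solution $\chi$ on $[0,T]$. Integrating $q$ times gives $l*\chi=\phi$. Adding $x\chi$ to $\dot B_2$ on $[0,T]$ thus adds $x\phi$ to $V$. By the Cameron–Martin theorem, $(B_1,V+x\phi)$ and $(B_1,V)$ have equivalent laws. If $\Xi$ had one atom, every real number would be an atom, which is impossible.

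For rational $0<a<b<T$, take $\phi'=1$ on $[a,b]$. Then neither $\min_{[a,b]}V'$ nor $\max_{[a,b]}V'$ has an atom at zero. This gives the second assertion. ∎

*Lemma 4:* Let $d\ge2$. Almost surely, for every pair of branches, the sums of $(\Delta\beta)^2$, $(\Delta(\beta\circ s))^2$, and $\Delta\beta\,\Delta(\beta\circ s)$ up to $t$, along the dyadic partitions of $I$, converge to $t-a$, $|s(t)-s(a)|$, and $0$, respectively.

*Proof:* The first limit is classical. For the others, fix $I=[a,b]$, a rational $c\in(b,T)$, and an integer $K$. List the partition points $t_0,\dots,t_{2^n}$ either all in increasing or all in decreasing order. Define the stopping times

$$S_i=\inf\{t\ge c:V(t)=V(t_i)\},$$
$$\tau_0=S_0\wedge T,\qquad \tau_{i+1}=(S_{i+1}\vee\tau_i)\wedge(\tau_i+K2^{-n}).$$

The variables

$$\{\beta(\tau_{i+1})-\beta(\tau_i)\}^2-(\tau_{i+1}-\tau_i),\qquad \{\beta(t_{i+1})-\beta(t_i)\}\{\beta(\tau_{i+1})-\beta(\tau_i)\}$$

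form two martingale difference sequences, since all $\beta(t_i)$ are $\mathcal F_c$-measurable. Each term has second moment $O(4^{-n})$. By Doob's inequality and the Borel–Cantelli lemma, the partial sums tend to zero uniformly, almost surely.

Given a pair of branches, choose $c$ just to the left of $J$, the order in which $s(t_i)$ increases, and $K\ge(b-a)\max|s'|$. Then $\tau_i=s(t_i)$ for all $i$ and $n$. Only countably many choices are involved. ∎

### B. A General Result

*Lemma 5:* Let $\xi$ be a continuous Gaussian process on $[0,1]$ with a Lipschitz mean. Suppose that $\operatorname{var}\int\varphi\,d\xi\le C\int\varphi^2$ for all step functions $\varphi$. Let $\gamma$ be independent of $\xi$, with law $Q=Q_i$. On $\{\xi>0\}$ define $\zeta$ by

$$\int_0^{\zeta(y)}\xi=\gamma(y)\int_0^1\xi .$$

Then $P\{\xi>0,\ \zeta\in\mathcal N\}=0$ whenever $Q(\mathcal N)=0$.

*Proof:* Relabel $a_{i+j}$ as $a_j$. The variance bound extends $\int\varphi\,d\xi$ to all $\varphi\in L^2$.

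Fix $K\ge1$. Let $\mathcal A$ be the set of paths satisfying

$$K^{-1}\le\xi\le K,\qquad |\xi(t)-\xi(t')|\le K\{|t-t'|\log(e/|t-t'|)\}^{1/2},$$

and let $\nu$ be the law of $\xi$ restricted to $\mathcal A$. The *$j$th partition* consists of the $2^j$ intervals $I=\zeta(\Delta)$, with $\Delta$ dyadic of length $2^{-j}$. Let $\Gamma_j$ be the event that, for each $j'\le j$, the intervals of the $j'$th partition have length at most $K2^{-j'}$.

The variance bound gives $\xi$ the above modulus of continuity for some random $K$. Moreover, $\zeta$ is Lipschitz on $\{\xi>0\}$. It therefore suffices to work on $\{\xi\in\mathcal A\}\cap\bigcap_j\Gamma_j$.

Below, paths belong to $\mathcal A$, partitions satisfy $\Gamma_j$, and $\delta=2^{-j/2}$. The symbol $c_j$ denotes varying deterministic quantities bounded by a polynomial in $j$.

*1) The likelihood.* Split an interval $I$ of the $j$th partition at $t$ into $I_-,I_+$, and put $x=\log(|I_-|/|I_+|)$. Let $\bar\xi_\pm$ be the averages of $\xi$ over $I_\pm$, and let $\eta(x)=\log(\bar\xi_-/\bar\xi_+)$. Differentiation gives

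$$\eta'(x)=\frac{|I_+|}{|I|}\left(\frac{\xi(t)}{\bar\xi_-}-1\right)+\frac{|I_-|}{|I|}\left(\frac{\xi(t)}{\bar\xi_+}-1\right).$$

Hence $|\eta|+|\eta'|\le c_j\delta$, uniformly in $x$.

Under $Q$, given the $j$th partition, the ratios $x$ that define the next partition are independent $N(0,a_j^2)$ variables. Under the true law, given also $\xi$, they are independent and each $x+\eta(x)$ is $N(0,a_j^2)$. The map $x\mapsto x+\eta(x)$ is an increasing bijection of $\mathbb R$. The density ratio for $I$ is thus

$$1+\varepsilon_I(\xi)(x)=(1+\eta'(x))\exp\left\{-\frac{2x\eta(x)+\eta(x)^2}{2a_j^2}\right\}.$$

All norms and inner products of functions of $x$ refer to $N(0,a_j^2)$. The function $\varepsilon_I$ has mean zero and $\|\varepsilon_I\|_4\le c_j\delta$, so $\|1+\varepsilon_I\|_4^4\le1+c_j2^{-j}$.

Let $L_j(\xi)$ be the product of these ratios over generations below $j$. It is the conditional density of the $j$th partition with respect to $Q$. Successive conditioning gives

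$$E_Q\{L_j(\xi)^4\,1_{\Gamma_j}\}\le e^{c_j}.\tag{11}$$

*2) Two likelihoods are nearly uncorrelated.* Fix the $j$th partition and $\tilde\xi\in\mathcal A$, and put

$$S_j=\sum_I\langle\varepsilon_I(\xi),\varepsilon_I(\tilde\xi)\rangle.$$

Always $|S_j|\le c_j$. We claim that

$$\nu\{\xi:S_j>c_j2^{-j/4}\}\le\exp(-2^{j/2}).\tag{12}$$

Let $\ell(x)=\bar\xi_--\bar\xi_+$ and $\lambda_I(x)=\ell'(x)-x\ell(x)/a_j^2$. If $t_I$ is the left endpoint of $I$, Taylor's formula gives

$$\|\varepsilon_I(\xi)-\lambda_I/\xi(t_I)\|_2\le c_j\delta^2,\qquad\|\lambda_I\|_2\le c_j\delta.$$

Integration by parts shows that $\ell(x)$ and $\ell'(x)$ both have the form $\int_I\varphi\,d\xi$, with a deterministic $|\varphi|\le1$. Consequently,

$$\langle\lambda_I,\varepsilon_I(\tilde\xi)\rangle=\int_I\varphi_I\,d\xi,\qquad|\varphi_I|\le c_j\delta,$$

where $\varphi_I$ does not depend on $\xi$.

Divide $[0,1]$ into $N=\lceil2^{j/2}\rceil$ equal blocks, and assign $I$ to the block containing $t_I$. Replacing $\xi(t_I)$ by the value of $\xi$ at the beginning of that block changes $1/\xi(t_I)$ by at most $c_j2^{-j/4}$. Therefore

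$$|S_j|\le K\sum_{\text{blocks}}\Big|\sum_{I\text{ in the block}}\int_I\varphi_I\,d\xi\Big|+c_j2^{-j/4}.$$

The outer sum is the maximum, over $2^N$ choices of signs, of variables $\int\varphi\,d\xi$ with $|\varphi|\le c_j\delta$. Under the unrestricted law of $\xi$, which dominates $\nu$, each is Gaussian. Its mean is at most $c_j\delta$ in absolute value, and its variance is at most $c_j2^{-j}$. For a suitable $c_j$, each therefore exceeds $c_j2^{-j/4}$ with probability at most $\exp(-3\cdot2^{j/2})$. The union bound proves (12).

*3) The second moment.* Put

$$M_j=E_Q\Big\{\Big(\int L_j(\xi)\,\nu(d\xi)\Big)^21_{\Gamma_j}\Big\}.$$

Use $\Gamma_{j+1}\subset\Gamma_j$ and integrate out the last generation. This gives

$$M_{j+1}\le\iint E_Q\Big\{L_j(\xi)L_j(\tilde\xi)1_{\Gamma_j}\prod_I\big(1+\langle\varepsilon_I(\xi),\varepsilon_I(\tilde\xi)\rangle\big)\Big\}\,\nu(d\xi)\,\nu(d\tilde\xi).$$

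Each factor is nonnegative, being an inner product of two densities. So the product is at most $e^{S_j}$.

Split the integral according to the event in (12). On that event, apply the Cauchy–Schwarz inequality with (11) and (12). We obtain

$$M_{j+1}\le\exp(c_j2^{-j/4})\,M_j+\exp(c_j-2^{j/2-1}).$$

Hence $M=\sup_jM_j<\infty$. For every set $\mathcal N$ determined by finitely many partitions, the Cauchy–Schwarz inequality now gives

$$P\Big\{\xi\in\mathcal A,\ \zeta\in\mathcal N\cap\bigcap_j\Gamma_j\Big\}\le\{MQ(\mathcal N)\}^{1/2}.$$

By the monotone class theorem, this holds for all Borel sets $\mathcal N$. Let $K\to\infty$. ∎
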